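\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{How far apart are the eigenvectors of two almost commuting symmetric matrices? Uniform bounds, with error estimates for the magnetic polarizability tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Ledger, Lionheart and Elgy estimated the Riemannian distance between the eigenvector frames of two symmetric matrices from their commutator and from their Hoffman--Wielandt deficit. Their estimates are small angle expansions, computed in three dimensions for fixed eigenvalues. We replace them by two-sided inequalities for matrices of any size with distinct eigenvalues. For the commutator, we assume only that every angle of the relative rotation is below $\pi/2$. The leading constants are those of the small angle theory, and the correction factors depend on neither the dimension nor the eigenvalues, however close these may be. The range of angles, the leading constants and the order of the corrections are optimal. In three dimensions, the angle condition holds automatically for the closest pair of frames. The inequalities for the deficit need no angle condition. We also strengthen the same authors' error theorem for the magnetic polarizability tensor on a truncated domain. If the regularisation parameter does not exceed the non-dimensional frequency, the discretisation error enters quadratically and the bound on the regularisation error is independent of frequency.

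\medskip
\noindent{\bf Keywords:} Riemannian metric, semi-metric, matrix commutator, close eigenvalues, Schur multiplier, magnetic polarizability tensor.

\noindent{\bf MSC Classification:} 15A27, 15A42, 47A55, 65N30.

\section{Introduction}

Rotational data are commonly compared by means of the Riemannian metric on the special orthogonal group~\cite{Moakher}. In metal detection, such data arise indirectly. A conducting object is characterised by its magnetic polarizability tensor (MPT), whose real and imaginary parts are symmetric matrices, and the angle between their eigenvector frames is a feature that does not depend on the object's orientation. Eigenvectors are sensitive to errors when eigenvalues are close, so one would like to control this angle by quantities that do not involve them.

Ledger, Lionheart and Elgy~\cite{LLE} proposed two such quantities for symmetric matrices $A$ and $B$: the Frobenius norm $d_C$ of $AB-BA$ and the deficit $d_E$ in the Hoffman--Wielandt inequality. Let $a_i$ and $b_i$ be the paired eigenvalues, and let $\gamma$ and $\Gamma$ be the smallest and largest of the numbers $|(a_i-a_j)(b_i-b_j)|$, $i\ne j$. Their main results~\cite[Lemmas 3.1, 3.2, 3.4 and 3.5]{LLE} relate $d_C$ and $d_E$ to the Riemannian distance $\theta$. For the commutator they give
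\begin{equation}\label{eq:old}
2\gamma^2\theta^2+O(\theta^3)\le d_C^2\le 2\Gamma^2\theta^2+O(\theta^3)\qquad\text{as }\theta\to0 .
\end{equation}
The derivation uses the three-dimensional Rodrigues formula, and the eigenvalues are held fixed. It therefore gives no bound at a given angle, nor as eigenvalues approach each other. In fact, the expansion behind (\ref{eq:old}) is not uniform in the eigenvalues, as we show in Section~\ref{sec:ex}.

Our main result, Theorem~\ref{thm:C}, is that the bounds nevertheless hold uniformly, and far beyond small angles. Suppose that $A$ and $B$ each have distinct eigenvalues and that the largest angle $\phi$ of the relative rotation is less than $\pi/2$. Then, in every dimension,
\begin{equation}\label{eq:main}
\frac{\sqrt2\,\gamma\,\theta}{1+c\tan\phi}\le d_C\le\sqrt2\,\Gamma\,\theta\,(1+5\sin\phi),
\end{equation}
where $c$ is an absolute constant. The distance $\theta$ itself may be as large as a multiple of the square root of the dimension. No positive lower bound is possible at $\phi=\pi/2$. We do not compute $c$, but we give a fully explicit version for $\theta<\pi/2$. It implies that $\gamma\theta/10\le d_C\le8\Gamma\theta$ for the closest frames of any two $3\times3$ symmetric matrices with distinct eigenvalues. We also prove bounds for $d_E$ at all angles, and give a sufficient test for the angle condition that uses no eigenvectors.

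Most work on almost commuting matrices asks for a nearby commuting pair, as in Lin's theorem~\cite{Lin} and its quantitative versions~\cite{KS,BK}, or for an approximate joint diagonaliser~\cite{GB,LLY,HK}. Such results do not compare the eigenvectors of $A$ and $B$ themselves. The routine way to do so is to divide by the smallest gap of $A$, which shows that $B$ is nearly diagonal, and then by the smallest gap of $B$, using the Davis--Kahan theorem~\cite{DK}. The product of these two gaps can be smaller than $\gamma$ by an arbitrarily large factor. We are not aware of an earlier non-asymptotic bound in terms of $\gamma$. Our proof averages an exact identity over imaginary powers of the gaps. Independence of the dimension then comes from a Schur multiplier estimate of Potapov and Sukochev~\cite{PS}.

In the application, $A$ and $B$ are computed by regularised finite elements. The error bound of~\cite[Theorem 5.5]{LLE} is linear in the finite element error $\eta$, and has regularisation terms of order $\varepsilon\nu$ and $\varepsilon\nu^2$. Here $\varepsilon$ is the regularisation parameter and $\nu$ the non-dimensional frequency. For $\varepsilon\le\nu$, and on the same truncated domain, we obtain a bound of order $\varepsilon+(1+\nu)\eta^2$.

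Section~\ref{sec:not} fixes the notation. Section~\ref{sec:metrics} contains the bounds for the two semi-metrics, and Section~\ref{sec:ex} gives examples that establish their sharpness. Section~\ref{sec:mpt} treats the MPT.

\section{Notation and definitions}\label{sec:not}
Throughout, $n\ge2$, and $A$ and $B$ are real symmetric $n\times n$ matrices, each with distinct eigenvalues.
\begin{itemize}
\item $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_4$ are the Frobenius, operator and Schatten $4$-norms, and $|\cdot|$ is the Euclidean norm. The pairing $\langle U,V\rangle=\tr(UV^T)$ is bilinear, also for complex matrices.
\item $A=Q_A^T\Lambda_AQ_A$ and $B=Q_B^T\Lambda_BQ_B$, where $Q_A,Q_B\in SO(n)$, $\Lambda_A=\diag(a_i)$ and $\Lambda_B=\diag(b_i)$. Unless stated otherwise, the orderings of the eigenvalues and the signs of the eigenvectors are arbitrary.
\item $w_{ij}=(a_i-a_j)(b_i-b_j)$, $\gamma=\min_{i\ne j}|w_{ij}|$ and $\Gamma=\max_{i\ne j}|w_{ij}|$.
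\item $R=Q_AQ_B^T$ has rotation angles $\theta_k\in[0,\pi]$, $1\le k\le\lfloor n/2\rfloor$, and
\[
\theta=d_R(Q_A,Q_B)=\Big(\sum_k\theta_k^2\Big)^{1/2},\qquad \phi=\max_k\theta_k,\qquad\bar\theta=\min(\theta,\pi/2).
\]
Thus $\phi\le\theta$, with equality if $n\le3$. The signs are called \emph{optimal} if they minimise $\theta$ for the given orderings.
\item $R=D+X$, where $D$ is the diagonal part of $R$, and $\rho=\|X\|$. The number $\rho$ does not depend on the signs.
\item $C=[A,B]=AB-BA$, $d_C=\|C\|$ and $d_E=\|A-B\|^2-\|\Lambda_A-\Lambda_B\|^2$.
\end{itemize}
After conjugation by $Q_A$, we may assume in all proofs that $A=\Lambda_A$ and $B=R\Lambda_BR^T$. Then $C_{jk}=(a_j-a_k)B_{jk}$. In Section~\ref{sec:metrics}, $c$ denotes absolute constants that may change from line to line.

\section{Bounds between the Riemannian metric and the semi-metrics}\label{sec:metrics}

\subsection{The Riemannian metric and the off-diagonal part of a rotation}
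Both semi-metrics will be compared with $\rho$, so we first relate $\rho$ to $\theta$.

\begin{lemma}\label{lem:geo}
We always have $\rho\le\sqrt2\,\theta$. If $\phi\le\pi/2$, then
\begin{equation}\label{eq:geo1}
\|R-\cos\phi\,I\|_{op}\le\sin\phi,\qquad\|X\|_{op}\le2\sin\phi,\qquad
\rho\ge\sqrt2\,\theta\,\frac{\sin\phi}{\phi}\ge\sqrt2\sin\bar\theta .
\end{equation}
If the signs are optimal then, whatever the value of $\phi$,
\begin{equation}\label{eq:geo2}
\rho\ge\max\{\sqrt2\sin\bar\theta,\ 2\theta/\pi\}.
\end{equation}
\end{lemma}
\begin{proof}
First, $\rho^2\le\|R-I\|^2=8\sum_k\sin^2(\theta_k/2)\le2\theta^2$. Let $\phi\le\pi/2$. The matrix $R-\cos\phi\,I$ is normal, and $|\ee^{\im t}-\cos\phi|\le\sin\phi$ for $|t|\le\phi$. This gives the first bound in (\ref{eq:geo1}), and subtracting the diagonal gives the second. The third holds because $\rho^2\ge\frac14\|R-R^T\|^2=2\sum_k\sin^2\theta_k$, the function $\sin t/t$ decreases on $[0,\pi/2]$, and $\theta_k\le\phi\le\bar\theta\le\theta$.

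Each bound in (\ref{eq:geo2}) need only be proved for one choice of signs. Change the signs of the columns of $R$ to obtain an orthogonal matrix $R'$ with diagonal entries $r_i\ge0$. Then
\[
n-\tr R'=\sum_i(1-r_i)\le\sum_i(1-r_i^2)=\rho^2 .
\]
An orthogonal matrix with determinant $-1$, or with an angle of at least $\pi/2$, has trace at most $n-2$. So, if $\rho^2<2$, then $R'\in SO(n)$ and (\ref{eq:geo1}) applies to $R'$. If $\rho^2\ge2$, the first bound is trivial.

For the second bound, put $R''=R'$ if $\det R'=1$. Otherwise, obtain $R''$ by reversing the column with the smallest diagonal entry $r$. In that case $\sum_i(1-r_i)\ge2$, so $2r\le\sum_ir_i(1-r_i)$. In both cases $R''\in SO(n)$ and $n-\tr R''\le\rho^2$. The angles of $R''$ satisfy $n-\tr R''=2\sum_k(1-\cos\theta_k)\ge4\pi^{-2}\sum_k\theta_k^2$, which completes the proof.
\end{proof}

\subsection{The semi-metric based on the Hoffman--Wielandt inequality}
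When both sets of eigenvalues are in decreasing order, $d_E$ is the quantity $d_E^+$ of~\cite{LLE}. Opposite orders are covered by replacing $B$ with $-B$. Here the summation by parts familiar from proofs of von Neumann's trace inequality is enough.

\begin{theorem}\label{thm:E}
Let $a_1>\dots>a_n$ and $b_1>\dots>b_n$, and let the signs be optimal. Then
\[
\gamma\max\{2\sin^2\bar\theta,\ 4\theta^2/\pi^2\}\le d_E\le2\Gamma\theta^2 .
\]
If $n\le3$, then $2\gamma\sin^2\bar\theta\le d_E\le2\Gamma\sin^2\bar\theta$.
\end{theorem}
\begin{proof}
We have $d_E=2(\sum_ia_ib_i-\sum_{i,j}a_ib_jR_{ij}^2)$. The rows and columns of $(R_{ij}^2)$ sum to one, so summation by parts gives
\[
d_E=2\sum_{k,l=1}^{n-1}(a_k-a_{k+1})(b_l-b_{l+1})\,t_{kl},\qquad t_{kl}=\min(k,l)-\sum_{i\le k,\,j\le l}R_{ij}^2 .
\]
Here $t_{kl}=\sum_{i\le k,\,j>l}R_{ij}^2$ for $k\le l$, and $t_{kl}=\sum_{i>k,\,j\le l}R_{ij}^2$ for $k\ge l$. Hence
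\[
0\le t_{kl}\le\max_qt_{qq},\qquad 2\max_qt_{qq}\le\rho^2\le2\sum_qt_{qq}.
\]
Keeping only the terms with $k=l$ gives $d_E\ge\gamma\rho^2$. The products of gaps sum to $\Gamma$, so $d_E\le2\Gamma\max_qt_{qq}\le\Gamma\rho^2$. Now apply Lemma~\ref{lem:geo}. If $n\le3$, each $t_{qq}$ is $1-R_{11}^2$ or $1-R_{nn}^2$. These are at most $\sin^2\bar\theta$, since $R_{ii}\ge\cos\theta$.
\end{proof}

\begin{remark}
For $n=3$ and $\theta\le\pi/2$, the remainder in the bounds of~\cite[Lemmas 3.1 and 3.2]{LLE} thus disappears when $\theta$ is replaced by $\sin\theta$. The factor $2$, which comes from $\tr(AB)+\tr(BA)$, is missing from the expansion printed there.
\end{remark}

\subsection{The semi-metric based on the commutator}
The second order term in the Taylor expansion of $C$ can be of size $\Gamma\theta^2$. Expanding therefore gives a lower bound only for angles that are small compared with $\gamma/\Gamma$. We work instead with the functions
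\[
h_\tau(t)=t\,|t|^{\im\tau},\qquad h_\tau(0)=0,\qquad\tau\in\bbR,
\]
which have Lipschitz constant $\sqrt{1+\tau^2}$. Let $g$ be the standard Gaussian density and $m(\tau)=\ee^{1/2+\im\tau}g(\tau)$. For real $u$,
\begin{equation}\label{eq:gauss}
\int m(\tau)\,\ee^{(1+\im\tau)u}\dif\tau=\ee^{-u^2/2}=\int g(\tau)\,\ee^{\im\tau u}\dif\tau .
\end{equation}
Also $\int m=1$, $\int|m|=\sqrt\ee$ and $\int|m(\tau)|\sqrt{1+\tau^2}\dif\tau\le\sqrt{2\ee}$.

\begin{lemma}\label{lem:avg}
Let $\phi<\pi/2$. Fix $i$ and put $f_j=a_j-a_i$. Given $z,v\in\bbR^n$, let $x=z-z_ie_i$, and define vectors with $i$th entry zero by
\[
(y_\tau)_j=\frac{\gamma}{w_{ji}}\,|f_j|^{-\im\tau}x_j,\qquad(v_\tau)_j=|f_j|^{\im\tau}v_j\qquad(j\ne i).
\]
Then $|y_\tau|\le|x|$ and
\begin{align}
\Big|\int m(\tau)\,(Ry_\tau)^T(B-b_iI)\,h_\tau(A-a_iI)\,z\dif\tau\Big|&\ge\gamma\cos\phi\,|x|^2,\label{eq:avg1}\\
\Big|\int m(\tau)\,(Ry_\tau)^Tv_\tau\dif\tau\Big|&\le(\cos\phi+\sqrt\ee\sin\phi)\,|x|\,|v|.\label{eq:avg2}
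\end{align}
\end{lemma}
\begin{proof}
The first claim follows from $|w_{ji}|\ge\gamma$. Since $R^T(B-b_iI)=(\Lambda_B-b_iI)R^T$ and $w_{li}=f_l(b_l-b_i)$, the factor multiplying $m(\tau)$ in (\ref{eq:avg1}) is
\[
\gamma\sum_{j,l\ne i}R_{jl}\,x_jx_l\,\frac{f_j}{f_l}\,\Big|\frac{f_j}{f_l}\Big|^{\im\tau}.
\]
Apply (\ref{eq:gauss}) with $u=\log|f_j/f_l|$. The integral becomes $\gamma\int g(\tau)\,\zeta_\tau^TR\,\overline{\zeta_\tau}\dif\tau$, where $(\zeta_\tau)_j=\sgn(f_j)|f_j|^{\im\tau}x_j$ for $j\ne i$ and $(\zeta_\tau)_i=0$. Now $|\zeta_\tau|=|x|$, and the eigenvalues of $\frac12(R+R^T)$ are at least $\cos\phi$. So the real part of the integral is at least $\gamma\cos\phi\,|x|^2$.

For (\ref{eq:avg2}), write $R=\cos\phi\,I+(R-\cos\phi\,I)$. The number $y_\tau^Tv_\tau$ does not depend on $\tau$ and $\int m=1$, so the first part contributes at most $\cos\phi\,|x||v|$. By (\ref{eq:geo1}), the second contributes at most $\sqrt\ee\sin\phi\,|x||v|$.
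\end{proof}

We shall apply this lemma to all the columns of $R$ at once. Let $Y_\tau$ be the matrix with zero diagonal, and $T_\tau$ the linear map on matrices, given by
\[
(Y_\tau)_{ji}=\frac{\gamma}{w_{ji}}|a_j-a_i|^{-\im\tau}X_{ji},\qquad
T_\tau(U)_{ji}=\sum_{k\ne j}\frac{h_\tau(a_j-a_i)-h_\tau(a_k-a_i)}{a_j-a_k}\,C_{jk}U_{ki}.
\]
Estimating entry by entry gives
\begin{equation}\label{eq:easy}
\|Y_\tau\|\le\rho,\qquad\|T_\tau(X)\|\le\sqrt{1+\tau^2}\,d_C\,\rho .
\end{equation}
This will suffice when $\theta<\pi/2$. For larger $\theta$ we use a result of Potapov and Sukochev~\cite[Lemma 5]{PS}. Let $t_1,\dots,t_n$ be distinct real numbers and $s\in\bbR$. If $U'_{jk}=(t_j-t_k)^{\im s}U_{jk}$ for $t_j>t_k$, and $U'_{jk}=0$ otherwise, then
\begin{equation}\label{eq:PS}
\|U'\|_4\le c\,(1+|s|)\,\|U\|_4 .
\end{equation}
It is stated there for integers $t_j$, and extends to real $t_j$ by scaling and continuity. Replacing $t_j$ by $-t_j$ treats the opposite triangle.

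The second estimate in the next lemma is a matrix analogue of Calder\'on's commutator estimate~\cite{Calderon}. We prove it by the method of~\cite{PS,PSS}, which splits a symbol according to the order of its arguments and expands ratios in imaginary powers. Related estimates can be found in~\cite{CR}.

\begin{lemma}\label{lem:S4}
For every $\tau\in\bbR$ and every complex matrix $Z$,
\[
\|Y_\tau\|_4\le c\,(1+|\tau|)\|X\|_4,\qquad
|\langle Z,T_\tau(X)\rangle|\le c\,(1+|\tau|)^3\,\|Z\|_4\,d_C\,\|X\|_4 .
\]
\end{lemma}
\begin{proof}
Let $p_1(r)=r$ and $p_2(r)=r\log r/(r-1)$. Each function $u\mapsto p_q(\ee^u)$ is smooth on $\bbR$ and decays exponentially, with all its derivatives, as $u\to-\infty$. It therefore agrees on $u\le0$ with a Schwartz function. By Fourier inversion, there are Schwartz functions $\hat p_q$ such that
\begin{equation}\label{eq:mellin}
p_q(r)=\int\hat p_q(s)\,r^{\im s}\dif s,\qquad0<r\le1,\quad q=1,2 .
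\end{equation}
Taking $r=\gamma/|w_{ji}|$ gives
\[
(Y_\tau)_{ji}=\int\hat p_1(s)\,\gamma^{\im s}\,\sgn(a_j-a_i)|a_j-a_i|^{-\im(s+\tau)}\,\sgn(b_j-b_i)|b_j-b_i|^{-\im s}X_{ji}\dif s .
\]
The first estimate follows by applying (\ref{eq:PS}) with the numbers $\pm a_j$ and then $\pm b_j$.

For the second, write $x=a_j-a_i$, $y=a_k-a_i$ and $z=a_j-a_k=x-y$, so that
\[
\langle Z,T_\tau(X)\rangle=\sum_{i,j,k}H\,Z_{ji}C_{jk}X_{ki},\qquad H=\frac{h_\tau(x)-h_\tau(y)}{x-y}.
\]
Only terms with $y\ne0$ and $z\ne0$ occur. Split the sum according to the signs of $x$, $y$ and $z$. Direct calculation gives
\[
H=\begin{cases}
|y|^{\im\tau},&x=0,\\[2pt]
p_1(|x/z|)\,|x|^{\im\tau}+p_1(|y/z|)\,|y|^{\im\tau},&xy<0,\\[2pt]
|x|^{\im\tau}\Big(1+\im\tau\,p_2(r)\int_0^1r^{\im t\tau}\dif t\Big),&r=y/x\in(0,1).
\end{cases}
\]
The third case is that in which $x,y,z$ have the same sign. The remaining case, $x/y\in(0,1)$, follows from it by exchanging $x$ and $y$.

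Fix a sign pattern with $x\ne0$ and insert (\ref{eq:mellin}). Then $H$ is a superposition of monomials $|x|^{\im s_1}|y|^{\im s_2}|z|^{\im s_3}$ with $|s_1|,|s_2|\le|s|+|\tau|$. Each of $x$, $y$, $z$ depends on the same two indices as one of $Z_{ji}$, $X_{ki}$, $C_{jk}$. So a monomial, restricted to the sign pattern, contributes $\langle Z',C'X'\rangle$, where $Z'$, $C'$ and $X'$ are transforms of $Z$, $C$ and $X$ of the type in (\ref{eq:PS}). Clearly $\|C'\|\le d_C$, and H\"older's inequality gives
\[
|\langle Z',C'X'\rangle|\le\|Z'\|_4\|C'\|\|X'\|_4\le c\,(1+|s|+|\tau|)^2\|Z\|_4\,d_C\,\|X\|_4 .
\]
Integrating against $|\hat p_q|$, and allowing for the factor $\tau$ in the third case, gives the required bound. The terms with $x=0$ are treated in the same way, with $Z'$ the diagonal part of $Z$, for which $\|Z'\|_4\le\|Z\|_4$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:C}
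There is an absolute constant $c$ such that, for all $n\ge2$, all symmetric $A$ and $B$ with distinct eigenvalues, and all orderings and signs for which $\phi<\pi/2$,
\[
\frac{\sqrt2\,\gamma\,\theta}{1+c\tan\phi}\le d_C\le\sqrt2\,\Gamma\,\theta\,(1+5\sin\phi).
\]
If $\theta<\pi/2$, then also
\begin{equation}\label{eq:explicit}
d_C\ge\frac{\sqrt2\,\gamma\sin\theta}{1+5\tan\theta}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $\theta>0$, so that $\rho>0$. Apply Lemma~\ref{lem:avg} with $z=Re_i$. Then $x=Xe_i$ and $y_\tau=Y_\tau e_i$. Since $Bz=b_iz$,
\[
(B-b_iI)\,h_\tau(A-a_iI)\,z=[B,h_\tau(A-a_iI)]\,z=-T_\tau(D)e_i-T_\tau(X)e_i .
\]
Moreover, $T_\tau(D)e_i=v_\tau$ for $v=R_{ii}Ce_i$. Combine (\ref{eq:avg1}) with (\ref{eq:avg2}), sum over $i$, and use the Cauchy--Schwarz inequality for the terms involving $D$. The integrals in (\ref{eq:avg1}) were bounded below through their real parts, so they may be added before the modulus is taken. This gives
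\[
\gamma\rho^2\cos\phi\le(\cos\phi+\sqrt\ee\sin\phi)\,\rho\,d_C+\int|m(\tau)|\,|\langle RY_\tau,T_\tau(X)\rangle|\dif\tau .
\]
By (\ref{eq:easy}), the last integral is at most $\sqrt{2\ee}\,\rho^2d_C$. By Lemma~\ref{lem:S4} with $Z=RY_\tau$, it is also at most $c\,d_C\|X\|_4^2$, and $\|X\|_4^2\le\|X\|_{op}\,\rho\le2\rho\sin\phi$. Hence
\begin{equation}\label{eq:key}
d_C\ge\frac{\gamma\rho}{1+\sqrt\ee\tan\phi+\min\{\sqrt{2\ee}\,\rho/\cos\phi,\ c\tan\phi\}} .
\end{equation}
On $[0,\pi/2]$ we have $\phi/\sin\phi\le1+\sin\phi$, so (\ref{eq:geo1}) gives $\rho\ge\sqrt2\,\theta/(1+\sin\phi)$. Since $(1+\sin\phi)(1+c\tan\phi)\le1+(2c+1)\tan\phi$, the second entry of the minimum yields the first lower bound.

With the first entry, the right hand side of (\ref{eq:key}) increases with $\rho$ and decreases with $\phi$. If $\theta<\pi/2$, we may therefore replace $\rho$ by $\sqrt2\sin\theta$ and $\phi$ by $\theta$. The denominator becomes $1+3\sqrt\ee\tan\theta$, and $3\sqrt\ee<5$. This proves (\ref{eq:explicit}).

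For the upper bound, put $U=[\Lambda_A,R]$. From $BR=R\Lambda_B$ we obtain
\[
CR=U\Lambda_B-BU=[U,\Lambda_B]-(B-\Lambda_B)U .
\]
The first term has entries $-w_{jk}R_{jk}$, so its norm is at most $\Gamma\rho$. Let $\Delta_A$ and $\Delta_B$ be the diameters of the two spectra, and let $\bar b=\frac12(\max_jb_j+\min_jb_j)$. Then $\|U\|\le\Delta_A\rho$ and
\[
\|B-\Lambda_B\|_{op}=\|[R-\cos\phi\,I,\ \Lambda_B-\bar bI]\|_{op}\le\Delta_B\sin\phi .
\]
Choose $p,q$ with $a_p-a_q=\Delta_A$, so that $|b_p-b_q|\le\Gamma/\Delta_A$. Every $a_j$ is at least $\Delta_A/2$ away from $a_p$ or from $a_q$, so every $b_j$ is within $2\Gamma/\Delta_A$ of $b_p$ or of $b_q$. Thus $\Delta_A\Delta_B\le5\Gamma$ and $d_C\le\Gamma\rho(1+5\sin\phi)$. Finally, $\rho\le\sqrt2\,\theta$.
\end{proof}

In~\cite{LLE}, the distance is minimised over orderings as well as signs. In three dimensions this removes the angle condition.

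\begin{corollary}\label{cor:3}
Let $n=3$, and choose the orderings and signs to minimise $\theta$. Then
\[
\gamma\,\theta/10\le d_C\le8\,\Gamma\,\theta .
\]
\end{corollary}
\begin{proof}
These choices allow $R$ to be multiplied by any of the $24$ rotations of a cube. Every rotation lies within an angle $\arccos((2\sqrt2-1)/4)<63^\circ$ of one of them~\cite{Mackenzie}. For $\theta\le63^\circ$, we have $\theta(1+5\tan\theta)\le10\sqrt2\sin\theta$ and $\sqrt2(1+5\sin\theta)\le8$. Now apply Theorem~\ref{thm:C}.
\end{proof}

\subsection{Checking the angle condition without eigenvectors}
A proposed pairing of the eigenvalues can be tested using singular values. Let $\sigma_i$ be the second smallest singular value of $S_i=(B-b_iI)(A-a_iI)$, and let $\sigma=\min_i\sigma_i$.

\begin{lemma}
For any orderings, $\sigma\rho\le d_C$. In particular, if $d_C<\sqrt2\,\sigma$, then optimal signs give
\[
\theta\le\arcsin\frac{d_C}{\sqrt2\,\sigma}<\frac\pi2 .
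\]
Conversely, if $\phi<\pi/2$, then $\sigma\ge\gamma/(1+2\tan\phi)-4d_C$.
\end{lemma}
\begin{proof}
As $S_ie_i=0$, the number $\sigma_i$ is the minimum of $|S_ix|$ over unit vectors $x\perp e_i$. Also $S_iXe_i=S_iRe_i=-CRe_i$. Squaring and summing over $i$ gives $\sigma\rho\le d_C$, and (\ref{eq:geo2}) gives the bound on $\theta$.

For the converse, apply Lemma~\ref{lem:avg} to a minimising unit vector $z=x$ and to $v=(A-a_iI)(B-b_iI)x=S_ix+Cx$. Then
\[
(B-b_iI)\,h_\tau(A-a_iI)\,x=v_\tau+[B,h_\tau(A-a_iI)]\,x,
\]
where $|v|\le\sigma_i+d_C$ and the last term has norm at most $\sqrt{1+\tau^2}\,d_C$. Therefore
\[
\gamma\cos\phi\le(\cos\phi+\sqrt\ee\sin\phi)(\sigma_i+d_C)+\sqrt{2\ee}\,d_C .
\]
Divide by $\cos\phi+\sqrt\ee\sin\phi\ge1$, and use $\sqrt\ee<2$ and $1+\sqrt{2\ee}<4$.
\end{proof}

\section{Illustrative examples and sharpness}\label{sec:ex}

First, take any $n$ and any distinct eigenvalues. Let $R=R_{jk}(\theta)$ be the rotation through $\theta\le\pi/2$ in the $(j,k)$ coordinate plane. Then $\phi=\theta$, and the signs are optimal because $|R_{jj}|=\cos\theta$. A $2\times2$ calculation gives
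\[
d_C=\sqrt2\,|w_{jk}|\sin\theta\cos\theta,\qquad d_E=2w_{jk}\sin^2\theta .
\]
Choose the plane so that $|w_{jk}|$ is $\gamma$ or $\Gamma$. For decreasing eigenvalues, the bounds of Theorem~\ref{thm:E} that involve $\sin^2\bar\theta$ are then attained. Letting $\theta\to0$ shows that the constants $\sqrt2\gamma$ and $\sqrt2\Gamma$ in (\ref{eq:main}) cannot be improved. When $|w_{jk}|=\gamma$, we have $d_C\le2\gamma\theta/(1+\tan\phi)$, so the lower bound is attained up to an absolute factor for every $\phi<\pi/2$. At $\phi=\pi/2$ the matrices commute.

Next, we show that corrections of first order in $\phi$ are needed on both sides of (\ref{eq:main}). Let $\kappa=(1+\sqrt5)/2$, $\Lambda_A=\diag(0,1,\kappa)$ and $\Lambda_B=\diag(0,1,1-\kappa)$, so that $\gamma=\Gamma=1$. Let $R=\exp(tK)$, where $K$ is skew-symmetric with $K_{12}=K_{23}=K_{31}=1$. For small $t$ we have $\theta=\sqrt3\,|t|$ and, for each cyclic permutation $(j,k,l)$ of $(1,2,3)$,
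\[
B_{jk}=t(b_k-b_j)+\tfrac12t^2(b_j+b_k-2b_l)+O(t^3).
\]
It follows that $d_C^2=6t^2-2\sqrt5\,t^3+O(t^4)$, that is,
\[
d_C=\sqrt2\,\theta\,\Big(1-\frac{\sqrt5}{6}\,t+O(t^2)\Big),
\]
and $t$ may have either sign.

Finally, we consider close eigenvalues. Let
\[
\Lambda_A=\diag(\delta,1,0),\qquad\Lambda_B=\diag(1,\delta,0),\qquad R=R_{13}(t)R_{23}(t)=\exp(\theta K),
\]
with $t>0$ small and fixed, and let $\delta\to0^+$. Here $\gamma=\delta$, whereas the product of the two smallest gaps is $\delta^2$. At $\delta=0$, the rotation $R_{13}$ commutes with $\Lambda_A$ and $R_{23}$ commutes with $\Lambda_B$, so $C=0$. Hence $d_C=O(\delta)$, and (\ref{eq:explicit}) gives the correct order in $\delta$. By contrast, \cite[Lemmas 3.4 and 3.5]{LLE} state that, for fixed eigenvalues,
\[
\theta^2=\frac{d_C^2}{2\sum_{j<k}w_{jk}^2K_{jk}^2}+O(\theta^3).
\]
In this example $|\theta K_{12}|=t^2/2+O(t^3)\ne0$ and $|w_{12}|\to1$. The quotient therefore tends to zero, and the remainder tends to $\theta^2$. So this expansion is not uniform in the eigenvalues, although the bounds (\ref{eq:main}) are.

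\section{Regularisation and discretisation errors for the MPT}\label{sec:mpt}

The bounds above are applied to computed tensors, whose accuracy we now consider. The notation of this section is independent of Section~\ref{sec:metrics}.

\subsection{The continuous and discrete problems}
We use the truncated formulation of~\cite[Section 5]{LLE}. The unit sized object $G$ and the computational domain $\Omega\supset\overline G$ are bounded Lipschitz domains, and $G^c=\Omega\setminus\overline G$. The object has size $\alpha$, relative permeability $\mu_r>0$ and non-dimensional frequency $\nu>0$. Put $\tilde\mu_r=\mu_r$ in $G$ and $\tilde\mu_r=1$ in $G^c$. On $V=\bm H_0(\mathrm{curl},\Omega)$, define the bilinear forms
\[
a(\bm u,\bm w)=\int_\Omega\tilde\mu_r^{-1}\,\nabla\times\bm u\cdot\nabla\times\bm w\dif\bm\xi,\qquad(\bm u,\bm w)_S=\int_S\bm u\cdot\bm w\dif\bm\xi,
\]
and write $\|\bm u\|_a^2=a(\bm u,\overline{\bm u})$ and $\|\bm u\|_S^2=(\bm u,\overline{\bm u})_S$. For a unit vector $\bm e\in\bbR^3$, let $\bm p=\bm e\times\bm\xi$ and $\ell(\bm w)=2\int_G(1-\mu_r^{-1})\,\bm e\cdot\nabla\times\bm w\dif\bm\xi$. The real magnetostatic field $\bm u\in V$ and the eddy current field $\bm v\in V$, called $\tilde{\bm\theta}^{(0)}$ and $\bm\theta^{(1)}$ in~\cite{LLE}, satisfy
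\begin{equation}\label{eq:cont}
a(\bm u,\bm w)=\ell(\bm w),\qquad a(\bm v,\bm w)=\im\nu(\bm J,\bm w)_G\qquad(\bm w\in V),
\end{equation}
where $\bm J=\bm u+\bm v+\bm p$. The MPT is $\mathcal N^0+\mathcal R+\im\mathcal I$, and these three real symmetric tensors are determined by
\[
\bm e^T\mathcal N^0\bm e=\alpha^3|G|(1-\mu_r^{-1})+\frac{\alpha^3}4\|\bm u\|_a^2,\qquad
\bm e^T(\mathcal R+\im\mathcal I)\bm e=\frac{\alpha^3}4F,\qquad F=-\|\bm v\|_a^2+\im\nu\|\bm J\|_G^2 .
\]

Let $W\subset V$ be a closed subspace that is stable under complex conjugation. Define $\bm u_W,\bm v_W\in W$ and $\bm J_W=\bm u_W+\bm v_W+\bm p$ by
\begin{equation}\label{eq:disc}
a(\bm u_W,\bm w)+\varepsilon(\bm u_W,\bm w)_\Omega=\ell(\bm w),\qquad
a(\bm v_W,\bm w)+\varepsilon(\bm v_W,\bm w)_{G^c}=\im\nu(\bm J_W,\bm w)_G
\end{equation}
for all $\bm w\in W$. Inserting these fields in the formulae above defines $F_W$ and real symmetric tensors $\mathcal N_W^0$, $\mathcal R_W$ and $\mathcal I_W$. The choice $W=V$ gives the regularised problem, and an $hp$ finite element space gives its discretisation.

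\subsection{A quadratic error estimate}
It is classical that energy-type outputs of a Galerkin method can converge at twice the rate of the solution~\cite{BM}. We show that this remains true in the presence of the regularisation and of the coupling between the two problems.

\begin{theorem}\label{thm:fem}
Let $0<\varepsilon\le\nu$. Suppose that $\|\bm u_V-\bm u_W\|_{\bm H(\mathrm{curl})}+\|\bm v_V-\bm v_W\|_{\bm H(\mathrm{curl})}\le\eta$ for all unit vectors $\bm e$. Then
\[
\|\mathcal N^0-\mathcal N_W^0\|+\|\mathcal R-\mathcal R_W\|+\|\mathcal I-\mathcal I_W\|\le c\,\alpha^3\big(\varepsilon+(1+\nu)\,\eta^2\big),
\]
where $c$ depends only on $G$, $\Omega$ and $\mu_r$.
\end{theorem}
\begin{proof}
We first bound the exact fields independently of $\nu$. The field $\bm u$ does not depend on $\nu$. Testing the second equation of (\ref{eq:cont}) with $\overline{\bm v}$ gives $F=\im\nu(\bm J,\bm u+\bm p)_G$, whose imaginary part shows that $\|\bm J\|_G\le\|\bm u+\bm p\|_G$. Let $\chi\in C_c^\infty(\Omega)$ be real and equal to one on $G$. Testing with $\overline{\bm v}+\bm u+\chi\bm p$ and taking real parts gives $\|\bm v\|_a\le\|\bm u+\chi\bm p\|_a$. So $\bm v|_G$ is bounded in $\bm H(\mathrm{curl},G)$ and has a bounded extension in $V$. The difference between $\bm v$ and this extension lies in $\bm H_0(\mathrm{curl},G^c)$ and has bounded curl. The curl has closed range on that space (see, for example,~\cite{Monk}). We may therefore add to $\bm v$ a curl-free field vanishing in $G$, which changes neither (\ref{eq:cont}) nor $F$, so that
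\begin{equation}\label{eq:bdd}
\|\bm u\|_\Omega+\|\bm v\|_\Omega\le c .
\end{equation}

Put $\bm d=\bm u-\bm u_W$, $\bm g=\bm v-\bm v_W$, $\bm j=\bm d+\bm g$ and
\[
E_W^2=\|\bm d\|_a^2+\|\bm g\|_a^2+\nu\|\bm j\|_G^2+\varepsilon\|\bm u_W\|_\Omega^2+\varepsilon\|\bm v_W\|_\Omega^2 .
\]
The fields $\bm u_W$ and $\bm d$ are real. Subtracting (\ref{eq:disc}) from (\ref{eq:cont}) gives
\begin{equation}\label{eq:orth}
a(\bm d,\bm w)=\varepsilon(\bm u_W,\bm w)_\Omega,\qquad a(\bm g,\bm w)-\im\nu(\bm j,\bm w)_G=\varepsilon(\bm v_W,\bm w)_{G^c}\qquad(\bm w\in W).
\end{equation}
In particular, $\|\bm u\|_a^2-\|\bm u_W\|_a^2=\|\bm d\|_a^2+2\varepsilon\|\bm u_W\|_\Omega^2$. Testing the second equations of (\ref{eq:cont}) and (\ref{eq:disc}) with their solutions and with the conjugates gives
\begin{align*}
F&=\im\nu(\bm J,\bm J)_G-a(\bm v,\bm v),\\
F_W&=\im\nu(\bm J_W,\bm J_W)_G-a(\bm v_W,\bm v_W)+\varepsilon r_W,\qquad r_W=\|\bm v_W\|_{G^c}^2-(\bm v_W,\bm v_W)_{G^c}.
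\end{align*}
Substitute $\bm J_W=\bm J-\bm j$ and $\bm v_W=\bm v-\bm g$. By (\ref{eq:cont}) and (\ref{eq:orth}), we have $\im\nu(\bm J,\bm j)_G=a(\bm v,\bm j)$ and $a(\bm v,\bm d)=a(\bm g,\bm d)+\varepsilon(\bm u_W,\bm v_W)_\Omega$. Hence
\[
F_W-F=\im\nu(\bm j,\bm j)_G-a(\bm g,\bm g)-2a(\bm g,\bm d)-2\varepsilon(\bm u_W,\bm v_W)_\Omega+\varepsilon r_W .
\]
The errors in all three quadratic forms are therefore at most $c\,\alpha^3E_W^2$. By the triangle inequality and $\varepsilon\le\nu$, we have $E_W\le E_V+c\sqrt{1+\nu}\,\eta$. It remains to show that $E_V^2\le c\,\varepsilon$.

Let $W=V$. Testing the first equation of (\ref{eq:orth}) with $\bm d$ gives $\|\bm d\|_a^2+\varepsilon\|\bm d\|_\Omega^2=\varepsilon(\bm u,\bm d)_\Omega$. So $\|\bm d\|_\Omega\le c$, $\|\bm u_V\|_\Omega\le c$ and $\|\bm d\|_a^2\le c\,\varepsilon$. Testing the second with $\overline{\bm j}$ gives
\[
\|\bm g\|_a^2+\varepsilon\|\bm v_V\|_{G^c}^2-\im\nu\|\bm j\|_G^2=-a(\bm g,\bm d)+\varepsilon(\bm v_V,\bm d+\overline{\bm v})_{G^c}.
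\]
Taking moduli, and using the Cauchy--Schwarz inequality and (\ref{eq:bdd}), we find
\[
\|\bm g\|_a^2+\varepsilon\|\bm v_V\|_{G^c}^2+\nu\|\bm j\|_G^2\le2\big(\|\bm d\|_a^2+\varepsilon\|\bm d+\bm v\|_\Omega^2\big)\le c\,\varepsilon .
\]
Finally, $\bm v_V=\bm v+\bm d-\bm j$ and $\varepsilon\le\nu$, so $\varepsilon\|\bm v_V\|_G^2\le c\,\varepsilon$.
\end{proof}

\begin{remark}
Theorem 5.5 of~\cite{LLE} assumes that $\eta\le k\exp(-\beta N^\vartheta)$ for some positive $k$, $\beta$ and $\vartheta$, where $N$ is the number of degrees of freedom, and obtains the same rate for the tensors. Under this assumption, Theorem~\ref{thm:fem} gives the rate $\exp(-2\beta N^\vartheta)$. For $\nu\ge1$, it also removes the factors $\nu$ and $\nu^2$ from the regularisation error. Neither result includes the error caused by truncating the domain.
\end{remark}

\section{Conclusion}
For symmetric matrices with distinct eigenvalues, the small angle bounds of~\cite{LLE} extend to inequalities in every dimension. For the commutator, they hold whenever all angles of the relative rotation are below $\pi/2$, with corrections that do not deteriorate as eigenvalues become close. This range cannot be enlarged. For $3\times3$ matrices, such as the real and imaginary parts of the MPT, the closest frames always lie in this range and the constants are explicit. When $\varepsilon\le\nu$, the computed MPT approximates that of the truncated problem with an error of order $\varepsilon+(1+\nu)\eta^2$.

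\end{document}
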